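# The Cost of Avoiding Double Counting in Two-Hop Linking by Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linking in multi-task networks, where neighbors relay to an agent the iterates of members of its cluster that lie two hops away. The scheme of Khawatmi, Sayed, and Zoubir exchanges neighbor lists to avoid delivering information twice. We determine, up to logarithmic factors, how far its accuracy can be improved and how much of this exchange is necessary. The setting is one snapshot of independent isotropic Gaussian iterates of fixed dimension, with well-separated clusters and degrees at most $d$. Each agent broadcasts one $B$-bit digest of its neighborhood and then exchanges at most $b$ bits with each relay. Its mean-square error is compared with that of an oracle that averages its cluster over two hops. When $b$ exceeds a constant multiple of $\ln d$ and $B+b\le d$, the best worst-case ratio is $d/(B+b)$, up to logarithmic factors. The lower bound covers nonlinear, randomized, and interactive relaying. With full lists, one relayed vector and one count per link attain the ratio $1+o(1)$, whereas the original rule has ratio at least $(1-o(1))d^2$.

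## 1. Introduction and Related Work

Cooperation lets networked agents reduce their estimation error by pooling independent data [1]. In a multi-task network, the agents form clusters that follow different models, and each agent must discover whose data it can use [2]. Many members of its cluster may be reachable only through agents from other clusters.

Khawatmi, Sayed, and Zoubir [3, Sec. VI] proposed using such foreign neighbors as relays. A relay sends an agent one extra vector, namely the available iterate closest to that agent's own. To avoid delivering information twice, it skips the agent's neighbors, and for this purpose all agents exchange neighbor lists. With degrees at most $d$, two hops can reach about $d^2$ useful iterates, but each list contains up to $d$ identifiers. We ask how much of the potential gain $d^2$ is attainable, and whether something much shorter can replace the lists.

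Several lines of work bear on this question. Double counting is a classical difficulty in data fusion, where covariance intersection and its refinements give conservative fusion rules [4], [5]. Message passing for collaborative mean estimation avoids the difficulty by using locally tree-like graphs [6]. The communication lower bounds for estimation in [7]–[9] concern machines with independent samples. In that case one rounded average per relay is enough.

Duplicated data are known to make counting and related computations expensive [10], [11]. Those bounds do not settle our problem, because an estimator need not compute any prescribed function of the data. For example, counting some samples twice changes the variance of an average by only a constant factor. We are not aware of an earlier bound on the communication needed for mean estimation from samples with unknown overlaps.

In this work we consider one snapshot of Gaussian iterates of fixed dimension, with well-separated clusters. The *loss* of a scheme is its worst-case mean-square error relative to the two-hop oracle. We obtain three results.

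1. The relay rule of [3] has loss at least $(1-o(1))d^2$, which is asymptotically no better than not cooperating. With the same lists, one vector and one count per link give loss $1+o(1)$.
2. Suppose each list is replaced by an arbitrary $B$-bit broadcast digest, and each relay exchanges $b$ bits with the receiver. Then every scheme has loss at least of order $d/((B+b+\ln d)\ln d)$. This is the main result. Bounded loss therefore requires $\Omega(d/\ln d)$ bits per link, while a full list takes $O(d\ln d)$.
3. The bound is attained up to logarithmic factors once a link can carry one rounded vector and an identifier. In particular, without digests, forwarding random iterates is worst-case optimal within a factor $O(\ln^2d)$.

The hard network mixes private and widely shared sources, in the spirit of the instances of Dobzinski, Nisan, and Oren for matching and auctions [12]. We use an inequality of Hadar, Liu, Polyanskiy, and Shayevitz on estimating correlations [13], and the integration by parts behind the van Trees inequality [14]. The upper bounds use standard sampling and Broder's min-wise sketches [15].

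Section 2 describes the model, and Section 3 lists the linking schemes. Their errors are evaluated in Section 4. Section 5 proves the lower bound.

**Notation.** We write $\mathbb E$ for expectation, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The Gaussian law is $\mathbb N(\cdot,\cdot)$, the all-one vector is $\mathbf 1$, and $x_+=\max\{x,0\}$. The restriction of a vector $a$ to an index set $R$ is $a_R$. Relative entropy is in nats. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Network and Data Model

### 2.1 Network Overview

The agents are the vertices of a connected undirected graph with degrees at most $d\ge2$. The neighborhood $\mathcal N_k$ includes $k$. Identifiers lie in $\{1,\dots,d^8\}$ and are distinct within every ball of radius three. A greedy assignment shows that this does not restrict the size of the network.

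Agent $k$ has an unknown model $w_k^\circ\in\mathbb R^M$, and agents with equal models form a cluster. Let $\mathcal V_\ell$ be the set of members of the cluster of $\ell$ within two hops of $\ell$, including $\ell$. Its size is $n_\ell\le d^2+1$.

### 2.2 Data Model

The agents hold independent iterates

$$\psi_k\sim\mathbb N(w_k^\circ,\sigma^2I_M).$$

This is the isotropic case of the steady-state approximation in [3]. It is exact for stochastic gradient descent with step-size $\mu\in(0,1)$ on $\frac12\|w-z\|^2$ with independent data $z\sim\mathbb N(w_k^\circ,\sigma_z^2I_M)$. In that case $\sigma^2=\mu\sigma_z^2/(2-\mu)$.

Distinct models are at distance at least $\delta$, where

$$\delta\ge2\sqrt\alpha,\qquad \sqrt\alpha\triangleq2\sigma\big(\sqrt M+4\sqrt{\ln d}\big).\tag{1}$$

For given $\delta$, $d$, and $M$, this holds for all sufficiently small step-sizes.

### 2.3 Problem Formulation

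A *$(B,b)$-scheme* may depend on $d,M,\sigma,\delta$, and on a shared random seed that is independent of the network and the iterates. It has two stages.

1. Neighbors exchange their identifiers and exact iterates. Each agent then broadcasts one $B$-bit *digest* to all its neighbors. The digest is any function of the identifiers and iterates in its neighborhood.
2. Each receiver $\ell$ exchanges at most $b$ bits with each of its neighbors, which we call its *relays*. There may be any number of rounds, in an order fixed in advance by $\mathcal N_\ell$. Each bit is any function of what its sender knows after the first stage and of the bits it has seen in the exchange for $\ell$. Finally, $\ell$ outputs an estimate $w_\ell$.

All functions are measurable. No state is carried over from earlier snapshots.

An oracle that averages the iterates in $\mathcal V_\ell$ has mean-square error $M\sigma^2/n_\ell$. We define the loss of a scheme by

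$$\rho\triangleq\sup\frac{\mathbb E\|w_\ell-w_\ell^\circ\|^2}{M\sigma^2/n_\ell},\tag{2}$$

where the supremum is over networks, identifiers, $\delta$-separated models, and receivers. Let $\rho^\star(B,b)$ be the infimum of $\rho$ over $(B,b)$-schemes.

The non-cooperative estimate $w_\ell=\psi_\ell$ has loss $d^2+1$. Every scheme has loss at least one, since the sample mean is minimax for two agents with a common model.

## 3. Linking Schemes

In the scheme of [3], relay $k$ sends to $\ell$ the vector $\phi_{k\ell}$ closest to $\psi_\ell$ among

$$\{\psi_k\}\cup\{\psi_m:m\in\mathcal N_k\setminus\mathcal N_\ell\}.\tag{3}$$

The receiver forms a convex combination of these vectors and its own iterate.

We compare this rule with two others. In both, each $k\in\mathcal N_\ell$, including $\ell$ itself, first applies the clustering test

$$\mathcal A_{k\ell}\triangleq\{m\in\mathcal N_k:\|\psi_m-\psi_\ell\|^2\le\alpha\}.$$

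Transmitted vectors are rounded coordinatewise to multiples of $\sigma/d^2$. Both algorithms have an integer parameter $1\le t\le d+1$.

> **Algorithm 1 (Averaging with digests)**
>
> 1. Use the seed to order all identifiers uniformly at random.
> 2. Each agent $m$ broadcasts the set $\mathcal D_m$ of the first $\min\{t,|\mathcal N_m|\}$ elements of $\mathcal N_m$.
> 3. Each $k\in\mathcal N_\ell$ keeps $m\in\mathcal A_{k\ell}$ if $\mathcal D_m\cap\mathcal D_\ell$ is empty or has $k$ as its first element.
> 4. Agent $k$ sends the number of kept agents and, if it is positive, the mean of their offsets $\psi_m-\psi_\ell$.
> 5. Agent $\ell$ adds to $\psi_\ell$ the average of these means, weighted by the counts.

> **Algorithm 2 (Random forwarding)**
>
> 1. Each $k\in\mathcal N_\ell$ independently chooses a uniformly random subset of $\mathcal A_{k\ell}$ of size $\min\{t,|\mathcal A_{k\ell}|\}$.
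> 2. Agent $k$ sends the chosen identifiers and the offsets $\psi_m-\psi_\ell$.
> 3. Agent $\ell$ discards repeated identifiers and adds the mean of the remaining offsets to $\psi_\ell$.

Every offset has norm at most $\sqrt\alpha$. Hence Algorithm 1 uses $B=t\lceil8\log_2d\rceil$ and $b\le CM\ln(Md)$. Algorithm 2 uses $B=0$ and $b\le CtM\ln(Md)$.

## 4. Mean-Square-Error Analysis

### 4.1 The Nearest-Iterate Rule

When there are many candidates, rule (3) returns almost a copy of the receiver's own iterate.

**Proposition 1.** *Fix $M$. For any convex combination weights, possibly data-dependent, rule (3) has loss at least $(1-o(1))d^2$ as $d\to\infty$.*

*Proof.* Take a tree in which $\ell$ has $d$ foreign neighbors, each with $d-1$ further neighbors from the cluster of $\ell$. Then $n_\ell=d(d-1)+1$. Scale so that $\sigma=1$.

Fix $\eta>0$ and condition on $\psi_\ell$. A leaf's iterate lies within $\eta$ of $\psi_\ell$ with a probability $p_0>0$ that does not depend on $d$. Therefore

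$$\Pr\Big(\max_k\|\phi_{k\ell}-\psi_\ell\|>\eta\ \Big|\ \psi_\ell\Big)\le d(1-p_0)^{d-1}\to0.$$

It follows that $w_\ell-\psi_\ell\to0$ in probability. By Fatou's lemma, $\liminf\mathbb E\|w_\ell-w_\ell^\circ\|^2\ge M$. ∎

### 4.2 Averaging and Forwarding

**Theorem 1.** *In the model of Section 2, Algorithm 1 has loss at most $Cd\ln d/t$. For $t=d+1$, which corresponds to full lists, its loss is at most $1+Cd^{-1/2}$. Algorithm 2 has loss at most $Cd/t$.*

*Proof.* Let $\mathcal E$ be the event that $\|\psi_m-w_m^\circ\|<\sqrt\alpha/2$ for every $m$ within two hops of $\ell$. Gaussian concentration gives $\Pr(\mathcal E^c)\le(d^2+1)d^{-8}$. On $\mathcal E$, condition (1) implies $\mathcal A_{k\ell}=\mathcal N_k\cap\mathcal V_\ell$.

Let $\bar w_\ell$ be the output computed from these correct sets without rounding. The actual output before rounding equals $\bar w_\ell$ on $\mathcal E$ and always lies within $\sqrt\alpha$ of $\psi_\ell$. Since $\mathbb E\|\psi_\ell-w_\ell^\circ\|^4\le3M^2\sigma^4$, the triangle and Cauchy–Schwarz inequalities give

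$$\big(\mathbb E\|w_\ell-w_\ell^\circ\|^2\big)^{1/2}\le\big(\mathbb E\|\bar w_\ell-w_\ell^\circ\|^2\big)^{1/2}+C\sigma\sqrt M\,d^{-3/2}.$$

Clustering errors and rounding thus add at most $Cd^{-1/2}$ to $\sqrt\rho$. It remains to analyze $\bar w_\ell$, whose weights are independent of the iterates.

In Algorithm 1, let $u_m$ be the number of times that $m\in\mathcal V_\ell$ is counted. It is one if $\mathcal D_m\cap\mathcal D_\ell\ne\emptyset$, and it is $|\mathcal N_m\cap\mathcal N_\ell|\ge1$ otherwise. The ratio in (2) for $\bar w_\ell$ is

$$n_\ell\,\mathbb E\frac{\sum_mu_m^2}{(\sum_mu_m)^2}\le\mathbb E\max_mu_m.$$

For $t=d+1$, every $u_m$ equals one. For general $t$, the two digests meet whenever one of the first $t$ elements of $\mathcal N_m\cup\mathcal N_\ell$ belongs to both neighborhoods. Hence

$$\Pr(u_m>x)\le e^{-tx/(2d+2)},\qquad x\ge1.$$

A union bound and integration give $\mathbb E\max_mu_m\le1+(2d+2)(1+\ln n_\ell)/t$.

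For Algorithm 2, assign each $m\in\mathcal V_\ell$ to one fixed element of $\mathcal N_m\cap\mathcal N_\ell$. Let $X$ count the agents that are chosen by the element to which they are assigned. It is a sum of independent hypergeometric variables, so

$$\operatorname{Var}X\le\mathbb EX,\qquad \mathbb EX\ge tn_\ell/(d+1).$$

At least $\max\{X,1\}$ distinct iterates are averaged. By Chebyshev's inequality, the ratio in (2) is at most

$$n_\ell\Big(\frac2{\mathbb EX}+\Pr\big(X<\tfrac12\mathbb EX\big)\Big)\le\frac{6n_\ell}{\mathbb EX}\le\frac{6(d+1)}t.\qquad∎$$

## 5. Performance Limits

We now turn to arbitrary schemes.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, in the model of Section 2, for all $d\ge2$, $M\ge1$, and $B,b\ge0$,*

$$\rho^\star(B,b)\ge\frac{c_0\,d}{(B+b+\ln d)\ln d}.\tag{4}$$

*The bound remains true if every agent is told which of its neighbors share its cluster, and the relays of $\ell$ are told $\mathcal N_\ell$ for their exchange with $\ell$.*

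We construct a network with order $d^2$ private sources, each heard by one relay, and a smaller population of sources heard by many relays. A change in the model shifts the iterates of the private sources. We show that short messages can barely distinguish this shift from a change in how widely the individual shared sources are heard.

Scale so that $\sigma=1$, and set

$$s=d/3,\qquad p=\lceil3\log_2d\rceil,\qquad L=B+\ln d,\qquad q=\frac1{800pL}.$$

We may assume that $d$ exceeds an absolute constant and that $1/q\le d$. Otherwise (4) follows from $\rho^\star\ge1$ by decreasing $c_0$.

### 5.1 The Random Network

Reserve one identifier for $\ell$ and choose disjoint pools $U_0,U_1,\dots,U_d$ of $d^6$ other identifiers each. Draw $a=(a_1,\dots,a_d)$ uniformly from $U=U_1\times\dots\times U_d$. These are the relays of $\ell$, and we refer to $a_k$ as relay $k$.

A *source with pattern* $R\subseteq\{1,\dots,d\}$ has a uniform identifier $v\in U_0$ and $d$ neighbors $a'=(a'_1,\dots,a'_d)$. For $k\in R$ we set $a'_k=a_k$. For $k\notin R$, the neighbor $a'_k$ is a new leaf with an independent uniform identifier from $U_k$.

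Let $\pi$ be the following law of a triple $(\Omega,\tau,R)$:

- The set $\Omega$ contains each of $1,\dots,d$ independently with probability $q$.
- Independently, $\tau$ has density $f(\tau)\propto(\tau-\frac14)^2(\frac34-\tau)^2$ on $[\frac14,\frac34]$.
- The set $R$ contains each element of $\Omega$ independently with probability $\tau$.

We write $r_k=1\{k\in R\}$. For each $k$, create a Poisson$(s)$ number of *private* sources with pattern $\{k\}$. Also create a Poisson$(s/q)$ number of *shared* sources with patterns drawn from $\pi$. All draws are independent. Sources with empty pattern are heard by no relay, and we leave them and their leaves out of the graph.

The receiver and the sources have a common model $\theta\in[0,1]^M$. The relays and leaves have a fixed model at distance at least $\delta$ from this cube.

Call the draw *valid* if all drawn identifiers are distinct, each relay has at most $d-1$ sources, and there are at least $d^2/4$ private sources. The expected number of identifier collisions is $O(d\cdot d^4/d^6)$. The number of sources of a relay is Poisson$(d/2)$, and the number of private sources is Poisson$(d^2/3)$. Hence the draw is valid with probability $1-O(1/d)$. A valid draw is an admissible network with $n_\ell\ge d^2/4$.

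Fix a scheme. Attach an independent iterate from the second cluster to every identifier in $U_1\cup\dots\cup U_d$, and condition on these iterates and on the seed. The digest of a source with iterate $x$ is now a deterministic function $c=\operatorname{dig}(v,x,a')$.

Relay $k$ observes the *record* $z=(v,x,c)$ of each source whose pattern contains $k$. We extend the scheme arbitrarily to all finite sets of records, so that it also runs on invalid draws. We let the relays know $a$. The cluster labels carry no information, since every link joins the two clusters.

### 5.2 One Property of Digests

A digest can reveal something about the pattern of its source. We show that, typically, there are many sets $\Omega$ within which almost every pattern remains plausible.

We use two standard inequalities. For a law $Q$ on a finite product set, let $\mathrm{KL}(Q)$ be its relative entropy from the uniform law. Shearer's inequality [16] states that, if a random index set $J$ contains each coordinate with probability $\eta$, then the marginals $Q_J$ satisfy

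$$\mathbb E_J\,\mathrm{KL}(Q_J)\le\eta\,\mathrm{KL}(Q).\tag{5}$$

In particular, $\sum_k\mathrm{KL}(Q_{\{k\}})\le\mathrm{KL}(Q)$. Bonami's inequality [17, Ch. 9] states that, for a real multilinear polynomial $\Phi$, a vector $\varepsilon$ of independent uniform signs, and $p\ge2$,

$$\|\Phi(\varepsilon)\|_p\le\|\Phi(\sqrt{p-1}\,\varepsilon)\|_2.\tag{6}$$

**Lemma 1.** *Let $Q$ have density $F$ with respect to the uniform law on $U$, with $\mathrm{KL}(Q)\le L$. For uniform $a$, put $h(R)=\mathbb E[F(a)\mid a_R]$. Call $\Omega$ good for $a$ if*

$$h(\{k\})\ge\tfrac12\ \text{ for all }k\in\Omega,\qquad\text{and}\qquad\pi\big(h(R)<\tfrac12\mid\Omega\big)\le2^{-p}.\tag{7}$$

*Then, with probability at least $1-e^{-1/(4q)}$ over $a$, the good sets have $\pi$-probability at least $1/2$.*

*Proof.* We first bound the probability that $\Omega$ is bad when both $a$ and $\Omega$ are random. The inequality $(1-x)_+^2\le2(x\ln x-x+1)$ for $x\ge0$ gives

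$$\mathbb E_a(1-h(J))_+^2\le2\,\mathrm{KL}(Q_J).\tag{8}$$

By Markov's inequality, the first condition in (7) fails with probability at most $8q\sum_k\mathrm{KL}(Q_{\{k\}})\le8qL$.

For the second condition, generate $\Omega$ in two steps. Draw $\Omega'$ with inclusion probability $pq$, and keep each of its elements with probability $1/p$. Put $g=(1-h(\Omega'))_+$. By (5) and (8), $\mathbb Eg^2\le2pqL$.

For fixed $\Omega'$, take the Hoeffding decomposition $g=\sum_{J\subseteq\Omega'}g_J$ in the variables $a$ [17, Ch. 8]. Its terms are orthogonal, and $\mathbb E[g\mid a_R]=\sum_{J\subseteq R}g_J$. Define

$$\Phi(r)=\sum_{J\subseteq\Omega}g_J(a)\prod_{k\in J}r_k.$$

When $r$ is the indicator vector of $R\subseteq\Omega$, we have $1-h(R)\le\mathbb E[g\mid a_R]=\Phi(r)$.

Fix $a,\Omega',\Omega$, and $\tau$. The variables $r_k-\tau$ are independent, centered, and bounded by one. They can therefore be written as the conditional means of independent uniform signs $\varepsilon_k$. Jensen's inequality and (6) give

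$$\|\Phi(r)\|_p\le\|\Phi(\tau\mathbf 1+\varepsilon)\|_p\le\|\Phi(\tau\mathbf 1+\sqrt{p-1}\,\varepsilon)\|_2.$$

The squared value at $\tau$ of a polynomial in one variable is at most $(1-\tau^2)^{-1}$ times its mean square on the complex unit circle. This follows by applying Cauchy–Schwarz to its coefficients. Consequently, for every $\tau\in[\frac14,\frac34]$,

$$\|\Phi(r)\|_p^2\le3Z,\qquad Z\triangleq\mathbb E_{\zeta,\varepsilon}\big|\Phi(\zeta\mathbf 1+\sqrt{p-1}\,\varepsilon)\big|^2,$$

where $\zeta$ is uniform on the unit circle. If $Z\le1/48$, then $\|\Phi(r)\|_p\le1/4$, and Markov's inequality gives the second condition in (7).

By orthogonality,

$$\mathbb E_aZ=\sum_{J\subseteq\Omega}p^{|J|}\,\mathbb E_ag_J^2.$$

A set $J\subseteq\Omega'$ is contained in $\Omega$ with probability $p^{-|J|}$. Hence $\mathbb EZ=\mathbb Eg^2\le2pqL$. Altogether, $\Omega$ is bad with probability at most $8qL+96pqL\le1/8$.

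Finally, let $A$ be the set of $a$ for which $\pi(\Omega\text{ is bad})>1/2$, and suppose it is nonempty. Compare the law of $(\Omega,a_\Omega)$ when $a$ is uniform on $A$ with its law when $a$ is uniform on $U$. By (5), the relative entropy is at most $q\ln(1/\Pr(A))$. Badness depends only on $(\Omega,a_\Omega)$, so the total variation distance is at least $3/8$. Pinsker's inequality gives $q\ln(1/\Pr(A))\ge2(3/8)^2>1/4$. ∎

### 5.3 The Distribution of the Records

For a record $z=(v,x,c)$, let $P_z$ be the probability that $\operatorname{dig}(v,x,a')=c$ when $a'$ is uniform on $U$. Let $\nu_\theta$ be the law of the record in that case, with $v$ uniform and $x\sim\mathbb N(\theta,I_M)$. For $P_z>0$, define

$$F_z(a')=\frac{1\{\operatorname{dig}(v,x,a')=c\}}{P_z},\qquad h_z(R)=\mathbb E[F_z(a')\mid a'_R=a_R].$$

Given $a$, the record of a source with pattern $R$ has law $h_z(R)\nu_\theta(dz)$. Under this law $x$ is still $\mathbb N(\theta,I_M)$. The density $F_z$ has relative entropy $\ln(1/P_z)$.

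Call $z$ *regular* if $P_z\ge2^{-B}/d$ and the sets that are good for $F_z$ and $a$ have $\pi$-probability at least $1/2$. There are at most $2^B$ digests. By Lemma 1, for each $(v,x)$,

$$\Pr(z\text{ is not regular})\le\frac1d+e^{-1/(4q)}\le\frac2d,\tag{9}$$

where $a$ is uniform and $c$ is drawn independently with probabilities $P_z$.

Let $\mathcal G_z$ be the family of good sets if $z$ is regular, and the empty family otherwise. Put

$$\gamma(z)=\pi(\Omega\in\mathcal G_z),\qquad\gamma_k(z)=\pi(\Omega\in\mathcal G_z\mid k\in\Omega),\qquad h_k(z)=h_z(\{k\}).$$

These quantities do not depend on $\theta$, and $\gamma_k>0$ implies $h_k\ge1/2$. The functions $(1\{k\in\Omega\}-q)/\sqrt{q(1-q)}$ are orthonormal. Bessel's inequality for the centered indicator of $\mathcal G_z$ therefore gives

$$\sum_k(\gamma_k-\gamma)^2\le\frac1{4q}.\tag{10}$$

From now on we condition on $a$, unless $\mathbb E_a$ is written. The private sources of relay $k$ form a Poisson process of records with intensity $sh_k\nu_\theta$. The shared sources form a Poisson process of points $(z,\Omega,\tau,R)$ with intensity $(s/q)h_z(R)\,\nu_\theta\otimes\pi$.

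We modify the experiment by raising the last intensity to

$$\frac sq\max\Big\{h_z(R),\ \tfrac12\,1\{\Omega\in\mathcal G_z\}\Big\}\,\nu_\theta\otimes\pi.$$

By (7), the added mass is at most $2^{-p}s/(2q)\le1/d$. The original and modified experiments can thus be coupled to agree with probability at least $1-1/d$.

In the modified experiment, split the shared sources into two independent Poisson processes. The *hidden* sources have intensity

$$\frac s{2q}\,1\{\Omega\in\mathcal G_z\}\,\nu_\theta\otimes\pi.\tag{11}$$

The others are *exposed*, and their intensity is at most the original one. For a hidden source, the bits $r_k$ with $k\in\Omega$ are independent given $(z,\Omega,\tau)$, even though $z$ includes the digest.

### 5.4 The Statistics of the Score

We work in the modified experiment. Fix $\theta$ and a coordinate $j$, and let $T\in[0,1]$ be a function of $w_\ell$. Write $y(z)=x_j-\theta_j$.

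The compensated sum of a function over a Poisson process is its sum over the points minus its integral against the intensity. It has mean zero, and its variance is the integral of the squared function. We denote compensated sums over the private sources of relay $k$ by $\langle\cdot\rangle_k$, and over all shared sources by $\langle\cdot\rangle_0$.

Each intensity is the Gaussian density of $x$ times a kernel of bounded mass that does not depend on $\theta$. Differentiating the Poisson likelihood gives

$$\frac{\partial\,\mathbb ET}{\partial\theta_j}=\mathbb E[TS],\qquad S=S_0+\sum_{k=1}^d\langle y\rangle_k,\qquad S_0=(\psi_\ell-\theta)_j+\langle y\rangle_0.\tag{12}$$

Let $\bar y=y\,1\{|y|\le2\sqrt{\ln d}\}$. Set $\kappa=\bar y/\gamma$ for regular $z$, and $\kappa=0$ otherwise, so that $|\kappa|\le2|\bar y|$. Define

$$y_k=\frac{\kappa\gamma_k}{h_k},\qquad\xi_k=\sum_{\text{hidden}:\ k\in\Omega}2\kappa(z)\frac{r_k-\tau}{\tau(1-\tau)},\qquad e_k=\langle y_k\rangle_k-\xi_k,$$

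with $y_k=0$ when $\gamma_k=0$. Then

$$S=S_0+\sum_k\langle y-y_k\rangle_k+\sum_k\xi_k+\sum_ke_k.\tag{13}$$

We bound the first three terms here. Only the last requires the limit on the second-stage messages.

*The first term.* The bounds on the hidden and exposed intensities give

$$\mathbb ES_0^2\le1+\frac{3s}{2q}.\tag{14}$$

*The second term.* For standard Gaussian $y$, Cauchy–Schwarz gives $\mathbb E(y-\bar y)^2\le3/d$. The private processes are independent, so

$$\mathbb E\Big(\sum_k\langle y-y_k\rangle_k\Big)^2\le6s+2s\int\sum_kh_k(\bar y-y_k)^2\,d\nu_\theta.$$

If $z$ is regular and $h_k\ge1/2$, then

$$h_k(\bar y-y_k)^2=\bar y^2\,\frac{(h_k-\gamma_k/\gamma)^2}{h_k}\le y^2\Big[12(\sqrt{h_k}-1)^2+16(\gamma_k-\gamma)^2\Big].$$

If $h_k<1/2$, then $y_k=0$ and $h_k\le6(\sqrt{h_k}-1)^2$. If $z$ is not regular, then $y_k=0$ and $h_k\le2+2(\sqrt{h_k}-1)^2$. Using (10), in all cases

$$\sum_kh_k(\bar y-y_k)^2\le y^2\Big[12\sum_k(\sqrt{h_k}-1)^2+\frac4q+2d\,1\{z\text{ is not regular}\}\Big].$$

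Squared Hellinger distance is at most relative entropy, so (5) gives $\mathbb E_a\sum_k(\sqrt{h_k}-1)^2\le\ln(1/P_z)$. For fixed $(v,x)$, the average of $\ln(1/P_z)$ over $c$ is the entropy of the digest, which is at most $B$. Together with (9), this yields

$$\mathbb E_a\mathbb E\Big(\sum_k\langle y-y_k\rangle_k\Big)^2\le6s+2s\Big(12B+\frac4q+4\Big)\le\frac{Cs}q.\tag{15}$$

*The third term.* For one hidden source,

$$\sum_{k\in\Omega}\frac{r_k-\tau}{\tau(1-\tau)}=\frac{\partial}{\partial\tau}\ln\Big[\tau^{|R|}(1-\tau)^{|\Omega|-|R|}\Big].$$

Given $(z,\Omega,R)$, the density of $\tau$ is proportional to $f(\tau)\tau^{|R|}(1-\tau)^{|\Omega|-|R|}$, which vanishes at both endpoints. Integration by parts shows that the displayed sum has the same conditional mean as $-f'(\tau)/f(\tau)$. Since $T$ is determined by $\psi_\ell$, the records, and the patterns,

$$\mathbb E\Big[T\sum_k\xi_k\Big]=-\mathbb E\Big[T\sum_{\text{hidden}}2\kappa(z)\frac{f'(\tau)}{f(\tau)}\Big].$$

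Under (11), $\tau$ is independent of $(z,\Omega)$ and has density $f$. The last sum therefore has mean zero and variance at most $(8s/q)\int(f')^2/f$. This integral is a finite absolute constant. Hence

$$\Big|\mathbb E\Big[T\sum_k\xi_k\Big]\Big|\le C\sqrt{s/q}.\tag{16}$$

### 5.5 The Information in the Messages

We use the following result [13, Eq. (10)]. Two parties hold strings $\chi$ and $\chi'$, where the pairs $(\chi_u,\chi'_u)$ are i.i.d. unbiased signs with correlation $\eta$. They run an interactive protocol, possibly with private randomness, with transcript $\Pi$. Then the relative entropy of the law of $(\chi',\Pi)$ from its law under zero correlation is at most $\eta^2I(\Pi;\chi,\chi')$.

**Lemma 2.** *Let two parties hold independent uniform sign strings $\chi,\chi'$ of the same finite length, and let $\Pi$ be the transcript of an $n$-bit protocol. If $|\lambda_u|\le\Lambda$ for all $u$, then*

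$$\Big\|\mathbb E\Big[\sum_u\lambda_u\chi_u\chi'_u\ \Big|\ \chi',\Pi\Big]\Big\|_2^2\le2\Lambda^2n.$$

*Proof.* Start with strings of correlation $\eta$. The first party multiplies its $u$-th sign by an independent sign of mean $\lambda_u/\Lambda$, and the parties then run the protocol. The new inputs have density $\prod_u(1+\eta\lambda_u\chi_u\chi'_u/\Lambda)$ with respect to the uniform law.

Let $H$ be the conditional expectation in the statement. The likelihood ratio of $(\chi',\Pi)$ is $1+\eta H/\Lambda+O(\eta^2)$. Its relative entropy is therefore $\eta^2\|H\|_2^2/(2\Lambda^2)+o(\eta^2)$. By the cited result this is at most $\eta^2n$. Let $\eta\to0$. ∎

**Lemma 3.** *For every $a$, we have $\big|\mathbb E[T\sum_ke_k]\big|\le C\sqrt{d(B+b)\ln d}$.*

*Proof.* Let $\Pi$ consist of the relays' digests followed by all second-stage bits for $\ell$. Let $\Pi_k$ be the part on the link to relay $k$, which has at most $B+b$ bits.

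Let $W$ consist of $\psi_\ell$, the exposed sources, and the values $(z,\Omega,\tau)$ of the hidden sources. The receiver's digest is determined by $W$, and $T$ is determined by $(W,\Pi)$. It suffices to bound the $L^2$ norm of $\sum_k\mathbb E[e_k\mid W,\Pi]$.

*Step 1: the summands are orthogonal.* Let $X_k$ consist of the private sources of relay $k$ and the bits $r_k$ of the hidden sources. Given $W$, the $X_k$ are independent. Both $e_k$ and the input of relay $k$ are functions of $(W,X_k)$, and $\mathbb E[e_k\mid W]=0$.

Reveal $\Pi$ one bit at a time. A bit from relay $k$ restricts only $X_k$, and a bit from the receiver restricts none of them. The $X_k$ thus remain conditionally independent. The martingale of conditional means of $e_k$ moves only when relay $k$ speaks. These times are fixed in advance and are disjoint for different relays. Hence

$$\Big\|\sum_k\mathbb E[e_k\mid W,\Pi]\Big\|_2^2=\sum_k\big\|\mathbb E[e_k\mid W,\Pi]\big\|_2^2.\tag{17}$$

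*Step 2: reduction to two parties.* Fix $k$ and put $\lambda=(s/8)\gamma_k\nu_\theta$. By (11), the records of hidden sources with $k\in\Omega$ have intensity $4\lambda$. Add an independent Poisson process of fictitious records with intensity $\lambda$. Then mark points independently and assign signs as follows.

| Point | Marking probability | $\chi$ | $\chi'$ |
|---|---|---|---|
| Hidden, $k\in\Omega$, $r_k=1$ | $1/(4\tau)$ | $+1$ | $+1$ |
| Hidden, $k\in\Omega$, $r_k=0$ | $1/(4(1-\tau))$ | $-1$ | $+1$ |
| Private to relay $k$ | $\gamma_k/(8h_k)$ | $+1$ | $-1$ |
| Fictitious | $1$ | $-1$ | $-1$ |

All marking probabilities are at most one. By Poisson thinning, the four marked classes are independent of each other and of the unmarked points. Each class has record intensity $\lambda$.

In the first two classes, $\omega=(\Omega,\tau,R\setminus\{k\})$ has the same conditional law given $z$. Give each point of the last two classes an artificial $\omega$ drawn from that law.

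Let $\mathcal P$ consist of $\psi_\ell$, all unmarked points with their types, and the unordered set of pairs $(z,\omega)$ of the marked points. The four classes have equal intensities in $(z,\omega)$. Given $\mathcal P$, the strings $\chi$ and $\chi'$ are therefore independent and uniform.

Relay $k$ hears a marked point exactly when $\chi=+1$, so its input is a function of $(\mathcal P,\chi)$. A marked point is hidden exactly when $\chi'=+1$, so $W$ and the inputs of all other relays are functions of $(\mathcal P,\chi')$. Given $\mathcal P$, it follows that $\Pi_k$ is the transcript of a two-party protocol, in which the holder of $\chi'$ simulates the receiver and all other relays. Moreover, $(W,\Pi)$ is a function of $(\mathcal P,\chi',\Pi_k)$.

*Step 3: the bound for one relay.* Put

$$\Xi=-8\sum_{\text{marked}}\kappa(z)\chi\chi'.$$

Average $\Xi$ over the marking and the fictitious points, keeping all sources fixed. The hidden sources contribute $-\xi_k$, and the private sources contribute the sum of $y_k$ over their records. The fictitious points contribute

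$$-8\int\kappa\,d\lambda=-\int y_k\,sh_k\,d\nu_\theta,$$

which is the compensator of that sum. The average is therefore $e_k$, and so $\mathbb E[e_k\mid W,\Pi]=\mathbb E[\Xi\mid W,\Pi]$.

Since $|8\kappa|\le32\sqrt{\ln d}$, Jensen's inequality and Lemma 2 give

$$\big\|\mathbb E[e_k\mid W,\Pi]\big\|_2^2\le\big\|\mathbb E[\Xi\mid\mathcal P,\chi',\Pi_k]\big\|_2^2\le C(B+b)\ln d.$$

Substituting into (17) proves the lemma. ∎

### 5.6 Error Bounds

*Proof of Theorem 2.* Let $\Gamma=d(B+b+\ln d)\ln d$, so that $s/q\le C\Gamma$. Combine (12)–(16) with Lemma 3. There is an absolute constant $C_1\ge1$ such that, in the modified experiment,

$$\Big|\frac{\partial}{\partial\theta_j}\mathbb E_a\mathbb ET\Big|\le C_1\sqrt\Gamma\tag{18}$$

for every $\theta\in[0,1]^M$ and every $j$.

Put $\Delta=1/(4C_1\sqrt\Gamma)$. Consider two vertices of $\{0,\Delta\}^M$ that differ only in coordinate $j$, and test between them with $T=1\{(w_\ell)_j\ge\Delta/2\}$. By (18), the means of $T$ at the two vertices differ by at most $1/4$. The two error probabilities therefore sum to at least $3/4$.

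Returning to the original experiment and discarding invalid draws lowers this sum by $O(1/d)$, so it remains at least $1/2$. An error forces $|(w_\ell)_j-\theta_j|\ge\Delta/2$. Take $\theta$ uniform on $\{0,\Delta\}^M$ and sum over $j$ to obtain

$$\mathbb E\big[\|w_\ell-\theta\|^2\,1\{\text{valid}\}\big]\ge\frac{M\Delta^2}{16}.$$

This holds for every value of the seed and of the second cluster's iterates. These are independent of the graph, so we may average over them. Some fixed valid network and some fixed $\theta$ then have mean-square error at least $M\Delta^2/16$. Since $n_\ell\ge d^2/4$,

$$\rho\ge\frac{d^2\Delta^2}{64}=\frac{d^2}{1024\,C_1^2\,\Gamma},$$

which is (4). ∎

**Corollary.** *For each $M$ there is a constant $C_M$ such that, in the model of Section 2, whenever $b\ge C_M\ln d$ and $B+b\le d$,*

$$\frac{c_0\,d}{2(B+b)\ln d}\ \le\ \rho^\star(B,b)\ \le\ \frac{C_M\,d\ln^2d}{B+b}.$$

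*For $B=0$ in this range, Algorithm 2 with a suitable $t$ has loss at most $C_M\ln^2d$ times the optimum.*

*Proof.* The lower bound follows from Theorem 2 because $b\ge\ln d$. For the upper bound, apply Theorem 1. If $B>b$, use Algorithm 1 with $t=\lfloor B/\lceil8\log_2d\rceil\rfloor$. Otherwise use Algorithm 2 with $t=\lfloor b/(CM\ln(Md))\rfloor$. In both cases $1\le t\le d$ when $C_M$ is large enough. In the second case the loss is $O(d\ln d/b)$ for fixed $M$, which also gives the last assertion. ∎

## 6. Conclusion

For one snapshot of isotropic Gaussian iterates of fixed dimension and well-separated clusters, we determined the worst-case accuracy of two-hop linking up to logarithmic factors. The relay rule of [3] can be improved by a factor of order $d^2$ using the lists that it already exchanges. The exchange itself can be shortened by at most a factor $O(\ln^2d)$ if the loss is to stay bounded.

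On a static graph the lists need to be sent only once, so their cost matters most when the topology changes often. The lower bound does not cover digests that differ from one neighbor to another, or schemes that learn the topology over many snapshots. These cases and the exact logarithmic factors remain open.
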